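# Graph recovery from noisy data under high-dimensional mixed graphical models with unknown node functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Measurement error and misclassification alter the conditional independence structure of a random vector. For mixed graphical models, the recovery theorem of Chen and Yi (2022) assumes a fixed dimension, given node functions, mutual incoherence and an exactly known extrapolation function. We remove all four assumptions. Under moment, nondegeneracy and row-sum conditions, a one-pass procedure finds every edge of strength at least $\kappa$, with its sign and with no false edge, from $O(\kappa^{-\alpha}\log p)$ noisy observations. The exponent $\alpha$ is explicit and is finite at every noise level. We attain the optimal value $\alpha=2$ when the additive noise is below an explicit level. We also attain it at every noise level when the continuous nodes are conditionally Gaussian, or when all variables are bounded. The procedure runs in polynomial time if the discrete variables are misclassified independently.

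**Keywords and phrases:** Deconvolution, graphical model, measurement error, misclassification, sample complexity, semiparametric model.

## 1. Introduction

Graph selection from accurately measured data is well developed. Efficient methods that need no incoherence condition were given by [1], [10] and [22] for Ising models, by [17] for bounded continuous variables, and by [19] for polynomial exponential families. Exponential family and mixed graphical models were studied by [7], [11] and [23]. Unknown node functions were allowed by [24], under a sparse eigenvalue condition.

Less is known for noisy data. Gaussian models were treated by [3] and [13], and transformed Gaussian models by [25]. Discrete models were treated by [14] through generalized covariance matrices. For Ising models with independent flips of known probability, [8] recovered an arbitrary graph from $\lambda^4e^{O(\lambda)}\kappa^{-4}\log p$ observations. Here $p$ is the dimension, $\kappa$ is the smallest edge strength, and $\lambda$ bounds the absolute row sums of the interaction matrix.

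The closest work is that of Chen and Yi [6], who combined Gaussian measurement error and misclassification in a mixed model. Their Theorem 5.1 asserts that a simulation-extrapolation lasso recovers the neighbourhoods. It assumes given node functions, incoherence, bounded second and third derivatives of the log-partition functions, and knowledge of the exact extrapolation function. The dimension is fixed, and the case $p\gg n$ is left open. We do not use their argument. Its equation (A.8) gives the noisy data the conditional law of the true data, and this fails for a Gaussian chain of three variables whose middle variable is noisy.

In this paper we prove three results for the same mismeasurement models.

1. With unknown node functions and only second moments, $O(\kappa^{-\alpha}\log p)$ observations suffice at any noise level. We have $\alpha=2$ below an explicit noise level. Under fourth moments, we have $\alpha=2$ at all noise levels for models with Gaussian and discrete nodes (Theorem 5.1).
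2. For bounded variables with unknown node functions, $O(\kappa^{-2}\log p)$ observations suffice at any noise level. For discrete models the bound is $e^{O(1+\lambda)}\kappa^{-2}\log p$, which improves the factor $\kappa^{-4}$ in [8] (Theorem 5.2).
3. The order $\kappa^{-2}\log p$ cannot be improved (Theorem 5.3, a standard Fano argument as in [16]).

To our knowledge, no earlier result gives a sample size logarithmic in $p$ for this class of models under Gaussian measurement error, even when the node functions are known.

Several ingredients are borrowed. Pairing observations to remove node functions is due to [12] and was used for graphs by [24]. Our residual is a form of interaction screening [22], which was corrected for flips by [8] and approximated by polynomials by [9]. Corrected scores go back to [15] and [20], and weighting a criterion to permit deconvolution is the idea of [2]. The multiplicative updates follow [5] and [10]. Products of residuals with second-order bias appear in [18] and [21]. Our contribution is to construct paired residuals that can be deconvolved, and to prove the dimension-free inequalities for them that give the optimal rate.

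Sections 2 and 3 describe the model and the noise. Section 4 gives the procedure, Section 5 states the theorems, and Section 6 discusses their limits. All proofs are in the appendices.

## 2. Model framework

### 2.1. Mixed graphical model

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $X$ have the distribution

$$
P(dx)\ \propto\ \exp\Big(\sum_{r<t}\theta_{rt}x_rx_t\Big)\prod_{r\in V}\mu_r(dx_r). \tag{1}
$$

The matrix $[\theta_{rt}]$ is symmetric with zero diagonal, and $\theta_r$ denotes its $r$th column. The $\mu_r$ are unknown $\sigma$-finite measures on $\mathbb R$ for which (1) can be normalized. The edge set is $E=\{(r,t):r<t,\ \theta_{rt}\ne0\}$. Up to the convention for counting pairs, the model of [6] is the case in which $\mu_r$ has density $\exp\{a_rx+H(x)\}$ for a given node function $H$.

We partition $V$ into $V^{\rm C}$ and $V^{\rm D}$. The subvector $X^{\rm C}$ is measured with additive error. The subvector $X^{\rm D}$ takes values in a known finite set and is subject to misclassification.

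The analyst may also specify a set $V^{\rm G}\subset V^{\rm C}$ of *Gaussian nodes*. For these, $\mu_r(dx)=\exp\{a_rx-x^2/(2v_r)\}dx$ with $a_r$ and $v_r>0$ unknown. The choice $V^{\rm G}=\emptyset$ is always allowed.

### 2.2. Notation and definition

We write $e_r$ for the $r$th unit vector, $|\cdot|$ for the Euclidean norm, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$ for a random variable $Y$. The vector $b^{\setminus t}$ is $b$ with its $t$th coordinate set to zero.

Let $\lambda$ and $B^2$ be known bounds on $\|\theta_r\|_1$ and $\mathbb EX_r^2$. Put

$$
(\beta_r,\lambda_r)=\begin{cases}(v_r\theta_r,\ \lambda B^2),&r\in V^{\rm G},\\ (\theta_r,\ \lambda),&r\notin V^{\rm G},\end{cases}
\qquad
\mathcal B_r=\{b\in\mathbb R^p:b_r=0,\ \|b\|_1\le\lambda_r\}.
$$

Since $v_r$ is a conditional variance of $X_r$, we have $v_r\le B^2$. Hence $\beta_r\in\mathcal B_r$.

### 2.3. Paired residuals

Let $\tilde X$ be an independent copy of $X$, and put $D=X-\tilde X$ and $S=X+\tilde X$. For $b\in\mathcal B_r$, define

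$$
R_r(b)=\begin{cases}D_r-b^\top D,&r\in V^{\rm G},\\ \Lambda_r(b)\,D_r\exp(-D_r\,b^\top D/2),&r\notin V^{\rm G}.\end{cases} \tag{2}
$$

We use one of two weights, each unchanged when $X_r$ and $\tilde X_r$ are exchanged. The *window weight*, with a scale $s>0$, is

$$
\Lambda_r(b)=\exp\{-D_r^2/(2s^2)-s^2(b^\top D)^2/2\}. \tag{3}
$$

For bounded variables we use the *cross weight*

$$
\Lambda_r(b)=\exp(S_r\,b^\top S/2),\quad\text{so that}\quad R_r(b)=D_r\exp(\tilde X_r\,b^\top X+X_r\,b^\top\tilde X). \tag{4}
$$

The last exponent is linear in each observation separately. This property is what gives the optimal rate at large noise levels.

The procedure needs the expectations of

$$
g_{rj}(b)=R_r(b)D_j\quad(j\ne r),\qquad h_{rt}(b,b')=R_r(b^{\setminus t})\,R_t(b'^{\setminus r})\quad(r<t), \tag{5}
$$

where $b\in\mathcal B_r$ and $b'\in\mathcal B_t$.

## 3. Noisy data with measurement error and misclassification

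### 3.1. Mismeasurement models

As in [6], we observe independent copies of $X^*$, where

$$
X^{*\rm C}=X^{\rm C}+\epsilon,\qquad P(X^{*\rm D}=x^*\mid X)=\mathcal P(x^*,X^{\rm D}).
$$

The error $\epsilon\sim N(0,\Sigma)$ is independent of $(X,X^{*\rm D})$. The matrices $\Sigma$ and $\mathcal P$ are known, and $\mathcal P$ is invertible. The matrix $\Sigma$ need not be diagonal.

For $z\in\mathbb C^p$, define

$$
\Phi^{\rm D}(z_{\rm D};x^*)=\sum_x\mathcal P^{-1}(x,x^*)e^{z_{\rm D}^\top x},\qquad
\Phi(z;X^*)=e^{z_{\rm C}^\top X^{*\rm C}-z_{\rm C}^\top\Sigma z_{\rm C}/2}\,\Phi^{\rm D}(z_{\rm D};X^{*\rm D}).
$$

The Gaussian moment generating function and the identity $\mathcal P^{-1}\mathcal P=I$ give

$$
\mathbb E\{\Phi(z;X^*)\mid X\}=e^{z^\top X}. \tag{6}
$$

This expectation is a Gaussian integral times a finite sum, so it may be differentiated in $z$.

### 3.2. Corrected statistics

Fix a tolerance $\eta\in(0,1/2]$. For each function $f$ in (5), we construct an estimator $\hat f$ of $\mathbb Ef$ from a batch of $2m$ observations.

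*Window weight.* Let $\psi(z)=z_1\exp\{-(z_1^2+z_1z_2+z_2^2)/2\}$. Then $R_r(b)=s\psi(D_r/s,\ s\,b^\top D)$ for $r\notin V^{\rm G}$. Moreover,

$$
\psi(z)=\int\hat\psi(\omega)e^{i\omega^\top z}d\omega,\qquad \hat\psi=i\,\partial\varphi/\partial\omega_1,
$$

where $\varphi$ is the centred bivariate normal density with unit variances and correlation $1/2$.

Each $f$ is a product of $l\le2$ linear forms $a_j^\top D$ and $2-l$ windowed residuals. Therefore

$$
f=\int_{\mathbb R^{4-2l}}\Psi(\omega)\,e^{i\xi(\omega)^\top D}\prod_{j\le l}(a_j^\top D)\,d\omega. \tag{7}
$$

Here each windowed residual $R_r(b)$ contributes two coordinates $(\omega_1,\omega_2)$ to $\omega$, the factor $s\hat\psi(\omega_1,\omega_2)$ to $\Psi$, and the summand $\omega_1e_r/s+\omega_2sb$ to $\xi$. If $l=2$, there is no integral, $\Psi=1$ and $\xi=0$.

For a pair of observations, put $F(\xi)=\Phi(i\xi;X^*)\Phi(-i\xi;\tilde X^*)$. Draw $\omega$ from the $N(0,4I)$ density $q$, and compute

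$$
\mathbf 1\{|\omega|^2\le4\log(1/\eta)\}\ \mathrm{Re}\Big[\frac{\Psi(\omega)}{q(\omega)}\,(-i)^l(\partial_{a_1}\cdots\partial_{a_l}F)(\xi(\omega))\Big], \tag{8}
$$

where $\partial_a$ is the directional derivative. Let $\hat f$ be the average of (8) over $m$ disjoint pairs, with independent draws of $\omega$.

*Cross weight.* Suppose that $|X_r|\le B$ for all $r$ and that $V^{\rm G}=\emptyset$. Each $f$ has the form $D_rD_je^Y$, where $Y$ is an exponent as in (4) or a sum of two such exponents. Thus $|Y|\le4\lambda B^2$. Let $k$ be the least nonnegative integer with

$$
(4\lambda B^2)^{k+1}/(k+1)!\le\eta, \tag{9}
$$

and put $f_k=D_rD_j\sum_{l\le k}Y^l/l!$.

For a polynomial $G$, define $(\mathcal TG)(X^*)=G(\partial_z)\Phi(z;X^*)|_{z=0}$. By (6), its conditional mean given $X$ is $G(X)$. Applying $\mathcal T$ to both arguments of $f_k$ gives a symmetric kernel $\mathcal K(X^*,\tilde X^*)$. Let $\hat f$ be its average over all pairs of distinct observations in the batch.

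## 4. De-noising analysis

### 4.1. Estimation procedure

The inputs are $\eta$, an exponent $\alpha\ge2$, an error probability $\delta$, a step size $\gamma$, and thresholds $\tau_1,\tau_2$. Put

$$
m=\lceil\eta^{1-\alpha}\rceil,\qquad M=\lceil1/\eta\rceil,\qquad L=\lceil64\log(p/\delta)\rceil,\qquad N=LM.
$$

We use $N$ batches of $2m$ observations. For each node $r$, let $w_{1r}$ be the uniform distribution on $(V\setminus\{r\})\times\{-1,1\}$. Steps 1 and 2 are performed for $i=1,\dots,N$.

**Step 1: Correction.** Put $b_{ir}=\lambda_r\sum_{j,u}w_{ir}(j,u)\,u\,e_j\in\mathcal B_r$. From batch $i$, compute the corrected statistics $\hat g_{irj}$ and $\hat h_{irt}$ for $g_{rj}(b_{ir})$ and $h_{rt}(b_{ir},b_{it})$.

**Step 2: Updating.** With $[x]=\max\{-1/2,\min(x,1/2)\}$, define the next distribution by

$$
w_{i+1,r}(j,u)\ \propto\ w_{ir}(j,u)\,(1+[\gamma u\hat g_{irj}]).
$$

**Step 3: Aggregation.** Let $\bar b_{rt}$ be the $t$th coordinate of $N^{-1}\sum_ib_{ir}$. Divide the batches into $L$ consecutive groups of size $M$. Let $T_{rt}$ be a median of the $L$ group averages of $\hat h_{irt}$.

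**Step 4: Graph assembling.** For $r<t$, include $(r,t)$ in $\hat E$ with the sign of $\bar b_{rt}$ if $|\bar b_{rt}|>\tau_1$. Otherwise, include it with the sign of $T_{rt}$ if $|T_{rt}|>\tau_2$.

### 4.2. Remarks on the implementation

The averages $\bar b_{rt}$ detect edges of strength about $\sqrt\eta$. The statistics $T_{rt}$ detect edges of strength about $\eta$, because the errors at the two nodes enter their bias as a product.

Suppose that the discrete variables have alphabets of bounded size and are misclassified independently. Then $\Phi^{\rm D}$ is a product over coordinates, and (8) costs $O(p^2)$ operations. For the cross weight, $f_k$ involves at most four linear forms in each observation. Hence $\mathcal K$ is obtained by multiplying $O(p)$ truncated power series in four variables. In both cases the total number of arithmetic operations and elementary function evaluations is polynomial in $p$ and the sample size.

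## 5. Theory

### 5.1. Regularity conditions

The following conditions involve known constants $\lambda,B,\rho,\sigma>0$, $\sigma_0\ge0$ and $\Gamma\ge1$.

**(C1)** $\|\theta_r\|_1\le\lambda$ for all $r$.

**(C2)** $\mathbb EX_r^2\le B^2$ for all $r$. If $V^{\rm G}\ne\emptyset$, then also $\mathbb EX_r^4\le B^4$ for all $r$.

**(C3)** $P(|D_r|\ge\rho)\ge\rho$ for all $r$.

**(C4)** $\Sigma_{rr}\le\sigma^2$ for $r\in V^{\rm C}$, and $\Sigma_{rr}\le\sigma_0^2$ for $r\in V^{\rm C}\setminus V^{\rm G}$.

**(C5)** $|\Phi^{\rm D}(z;x^*)|\le\Gamma\exp(\Gamma\|z\|_1)$ for all complex vectors $z$ and all $x^*$.

Condition (C1) places no bound on the degrees. Condition (C3) concerns only the marginal laws and excludes nearly constant variables.

Condition (C5) holds with $\Gamma=\max(\|\mathcal P^{-1}\|_1,x_{\max})$. Here the matrix norm is the largest absolute column sum, and $x_{\max}$ bounds the absolute values in the discrete alphabets. Thus every fixed model with nonconstant, square-integrable variables satisfies (C1)–(C5) with $V^{\rm G}=\emptyset$.

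The constant $\Gamma$ is free of $p$ in the following two cases.

* Suppose that $\mathcal P=\bigotimes_j\mathcal P_j$ and $\|\mathcal P_j^{-1}\|_1\le a$. The columns of $\mathcal P_j^{-1}$ sum to one, so $a\ge1$. The $j$th factor of $\Phi^{\rm D}$ then has modulus at most $1+a(e^{x_{\max}|z_j|}-1)\le e^{ax_{\max}|z_j|}$.
* Suppose that all diagonal entries of $\mathcal P$ are at least $\pi>1/2$, as in the simulations of [6]. Then $\|I-\mathcal P\|_1\le2(1-\pi)$, so $\|\mathcal P^{-1}\|_1\le1/(2\pi-1)$.

From now on, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $(\lambda,B,\rho,\sigma,\sigma_0,\Gamma)$. The unsubscripted ones may change between occurrences.

### 5.2. Theoretical results

**Theorem 5.1** (Sparsity and sign recovery). *Assume (C1)–(C5), and use the window weight with*

$$
\alpha=\max\{2,\ 32\lambda\sigma\sigma_0\},\qquad s=\frac{\sqrt{\alpha/32}}{\lambda\sigma}. \tag{10}
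$$

*There are constants $c_1,c_2,C_1,C_2,C$ such that the following holds for all $\kappa,\delta\in(0,1)$. With $\eta=c_1\kappa$, $\gamma=c_2$, $\tau_1=C_1\sqrt\eta$ and $\tau_2=C_2\eta$, the procedure uses at most*

$$
C\kappa^{-\alpha}\log(p/\delta)
$$

*observations. With probability at least $1-\delta$,*

$$
\{(r,t)\in E:|\theta_{rt}|\ge\kappa\}\ \subset\ \hat E\ \subset\ E,
$$

*and every edge of $\hat E$ receives the sign of $\theta_{rt}$.*

If all edges have strength at least $\kappa$, then all neighbourhoods are recovered simultaneously, and $p$ may be exponential in the sample size. The exponent is 2 whenever $\lambda\sigma\sigma_0\le1/16$. If $V^{\rm G}=V^{\rm C}$, we may take $\sigma_0=0$. The exponent is therefore 2 at every noise level for the Gaussian, Ising and Gaussian–Ising models used in [6].

**Theorem 5.2** (Bounded variables). *Assume (C1)–(C5) with $V^{\rm G}=\emptyset$, and suppose that $|X_r|\le B$ for all $r$. With the cross weight, the conclusion of Theorem 5.1 holds with $\alpha=2$, for all values of $\sigma$ and $\sigma_0$. If also $V^{\rm C}=\emptyset$, the sample size is at most*

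$$
e^{C'(1+\lambda)}\kappa^{-2}\log(p/\delta),
$$

*where $C'$ depends only on $(B,\rho,\Gamma)$.*

Thus $n$ observations detect edges of order $\sqrt{\log p/n}$, with no smoothness or parametric assumption on the $\mu_r$. By contrast, a density of finite smoothness can be estimated only at a logarithmic rate under Gaussian error [4].

**Theorem 5.3** (Lower bound). *Let each $\mu_r$ be $N(0,1)$, uniform on $[-1,1]$, or uniform on $\{-1,1\}$. Let $p\ge4$ and $0<\kappa\le1/4$, and consider the models (1) with exactly one edge, of weight $\kappa$. For any $\Sigma$ and $\mathcal P$, an estimator that recovers $E$ with probability at least $1/2$ in each of these models requires*

$$
n\ge\frac{\log\{p(p-1)/8\}}{6\kappa^2}.
$$

These models satisfy (C1)–(C3) with absolute constants. Hence Theorem 5.2, and Theorem 5.1 when $\alpha=2$, have the optimal dependence on $\kappa$ and $p$.

## 6. Discussion

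We have shown that the graph of a noisy mixed model can be recovered in high dimensions without knowledge of the node functions and without extrapolation. As in [6], the noise parameters are taken as known.

One case is not settled sharply. Suppose that some variables are unbounded and that non-Gaussian nodes carry large additive errors. Theorem 5.1 then gives a sample size polynomial in $1/\kappa$, but we do not know whether an exponent above 2 is necessary.

The constants have not been optimized and can be very large. Exponential growth in $\lambda$ is unavoidable even for error-free Ising models [16]. Our improvement over [8] concerns the sample size for graph recovery, and their algorithm has a better running time in $p$. Practical tuning and numerical performance are not studied here.

## Appendix A: Technical lemmas

We work under the hypotheses of either Theorem 5.1 or Theorem 5.2. We often use the bound $\|a^\top D\|_2\le\sqrt2B\|a\|_1$.

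With respect to $\prod_r(\mu_r\otimes\mu_r)$, the density of $(X,\tilde X)$ is proportional to

$$
\exp\Big\{\frac12\sum_{r<t}\theta_{rt}(S_rS_t+D_rD_t)\Big\}. \tag{A.1}
$$

The measure $\mu_r\otimes\mu_r$ is invariant under $D_r\mapsto-D_r$ with $S_r$ fixed. For $r\in V^{\rm G}$, it factors into a measure in $S_r$ and the $N(0,2v_r)$ law in $D_r$.

Let $\mathcal F_r$ be the $\sigma$-field generated by $S$, by $(D_j)_{j\ne r}$, and, if $r\notin V^{\rm G}$, by $|D_r|$. By (A.1), the law of $D_r$ given $\mathcal F_r$ is proportional to

$$
\exp(u\,\theta_r^\top D/2)\,\nu_r(du), \tag{A.2}
$$

where $\nu_r=N(0,2v_r)$ for $r\in V^{\rm G}$, and $\nu_r$ is uniform on $\{\pm|D_r|\}$ otherwise.

For $r\in V^{\rm G}$, this law is $N(\beta_r^\top D,2v_r)$. Hence $\rho^3\le\mathbb ED_r^2\le2v_r(1+\lambda^2B^4)$. It follows that, for every node,

$$
\operatorname{sign}(\beta_{rt})=\operatorname{sign}(\theta_{rt}),\qquad c|\theta_{rt}|\le|\beta_{rt}|\le C|\theta_{rt}|. \tag{A.3}
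$$

**Lemma A.1.** *There is a constant $c_0$ such that $P(|D_r|\ge\rho,\ |D_t|\ge\rho)\ge c_0$ for all $r\ne t$.*

*Proof.* Given the other variables, $X_r$ has the law $P_y(dx)\propto e^{xy}\mu_r(dx)$ with $y=\theta_r^\top X$. Call $y$ *good* if $P_y$ is defined, $|y|\le K$ and $P_y([-K,K])\ge1/2$. By Markov's inequality, $\theta_r^\top X$ fails to be good with probability at most $(\lambda^2+2)B^2/K^2$.

Choose the constant $K$ so that, with probability at least $1-\rho/2$, both $\theta_r^\top X$ and $\theta_r^\top\tilde X$ are good and $|X_r|,|\tilde X_r|\le K$. By (C3), there is then a good pair $(y,\tilde y)$ for which $P_y\otimes P_{\tilde y}$ gives mass at least $\rho/2$ to

$$
\{(x,\tilde x)\in[-K,K]^2:|x-\tilde x|\ge\rho\}.
$$

For good $y$ and $y'$, comparison of the two laws conditioned on $[-K,K]$ gives $P_{y'}\ge\frac12e^{-4K^2}P_y$ on that interval. So every good pair gives the displayed set mass at least $\rho e^{-8K^2}/8$.

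The event that both values are good and $|D_t|\ge\rho$ has probability at least $\rho/2$. It does not involve $(X_r,\tilde X_r)$. Conditioning on the other coordinates proves the lemma. □

For $b\in\mathcal B_r$, define

$$
m_r(b)=\mathbb E\{R_r(b)\mid\mathcal F_r\},\qquad Q_r(b)=\mathbb E\{R_r(b)\,(\beta_r-b)^\top D\}.
$$

**Lemma A.2.** *For $b\in\mathcal B_r$ and $t\ne r$,*

$$
\|m_r(b)\|_2^2\le CQ_r(b)\qquad\text{and}\qquad(b_t-\beta_{rt})^2\le CQ_r(b).
$$

*Proof.* **Step 1: Compute the conditional mean.** Put $\Delta=\beta_r-b$. We claim that $m_r(b)=A_r\,\Delta^\top D$, where $A_r$ is $\mathcal F_r$-measurable and $0\le A_r\le C$. For $r\in V^{\rm G}$ this holds with $A_r=1$.

Otherwise, write $u=D_r$, $y=\theta_r^\top D$, $\hat y=b^\top D$ and $x=u(y-\hat y)/2$. By (A.2),

$$
m_r(b)=\Lambda_r(b)\frac{u\sinh x}{\cosh(uy/2)},\qquad
A_r=\frac{\Lambda_r(b)u^2}{2\cosh(uy/2)}\cdot\frac{\sinh x}{x},
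$$

where the last ratio equals one at $x=0$. We have $1\le\sinh(x)/x\le\cosh x\le\cosh(uy/2)e^{|u\hat y|/2}$. Therefore

$$
\frac{\Lambda_r(b)u^2}{2\cosh(uy/2)}\le A_r\le\frac12\Lambda_r(b)u^2e^{|u\hat y|/2}. \tag{A.4}
$$

For the window weight, the right side is at most $\frac12u^2e^{-u^2/(4s^2)}\le C$. For the cross weight, all quantities are bounded. This proves the claim.

Since $\Delta^\top D$ is $\mathcal F_r$-measurable, $Q_r(b)=\mathbb E\{A_r(\Delta^\top D)^2\}$. The first inequality follows.

**Step 2: Reflect coordinate $t$.** Let $\mathcal A$ be the event that $|D_r|,|D_t|\ge\rho$ and that

$$
|D_r|,\ |D_t|,\ |\theta_r^\top D|,\ |\theta_t^\top D|,\ |b^\top D|\le K.
$$

By Lemma A.1 and Markov's inequality, $P(\mathcal A)\ge c_0/2$ for a large constant $K$.

Let $\iota$ be the map that exchanges $X_t$ and $\tilde X_t$, and put $G=A_r(\Delta^\top D)^2$. By (A.1),

$$
\mathbb EG=\mathbb E\{(G\circ\iota)\exp(-D_t\theta_t^\top D)\}.
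$$

On $\mathcal A$, the map $\iota$ changes $y$ and $\hat y$ by at most $2\lambda K$. So (A.4) gives $A_r\ge c$ and $A_r\circ\iota\ge c$ there. The same is trivially true for a Gaussian node. Also,

$$
(\Delta^\top D)^2+(\Delta^\top D)^2\circ\iota\ge2\Delta_t^2D_t^2.
$$

Thus $2Q_r(b)\ge e^{-K^2}\mathbb E\{\mathbf 1_{\mathcal A}(G+G\circ\iota)\}\ge c\Delta_t^2$. □

**Lemma A.3.** *For $b\in\mathcal B_r$ and $b'\in\mathcal B_t$, there is a number $I\ge c_3$ such that*

$$
|\mathbb Eh_{rt}(b,b')-\theta_{rt}I|\le C\{\theta_{rt}^2+Q_r(b)+Q_t(b')\}.
$$

*Proof.* Let $\mathcal G$ be generated by $S$, by $(D_j)_{j\ne r,t}$, and by $|D_j|$ for $j\in\{r,t\}\setminus V^{\rm G}$. Then $\mathcal G\subset\mathcal F_r\cap\mathcal F_t$. Write $R=R_r(b^{\setminus t})$, $R'=R_t(b'^{\setminus r})$ and $\vartheta=\theta_{rt}$. We have

$$
\mathbb Eh_{rt}=\mathbb E\operatorname{Cov}(R,R'\mid\mathcal G)+\mathbb E\{\mathbb E(R\mid\mathcal G)\,\mathbb E(R'\mid\mathcal G)\}. \tag{A.5}
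$$

**Step 1: Bound the second term.** We have $\|R-R_r(b)\|_2\le C|b_t|$. For a Gaussian node this follows from linearity. For the window weight it follows because $\psi$ is Lipschitz. For the cross weight it follows from boundedness. Lemma A.2 and (A.3) now give

$$
\|\mathbb E(R\mid\mathcal G)\|_2\le\|m_r(b)\|_2+C|b_t|\le C\{Q_r(b)^{1/2}+|\vartheta|\}.
$$

The same argument applies to $R'$. By the Cauchy–Schwarz inequality, the second term in (A.5) is within the stated error bound.

**Step 2: Express the covariance.** Given $\mathcal G$, the residual $R$ is affine in $D_r$ with a $\mathcal G$-measurable slope $J$. For a Gaussian node, $J=1$. Otherwise put $\hat y=(b^{\setminus t})^\top D$ and use

$$
ue^{-u\hat y/2}=u\cosh(u\hat y/2)-u\sinh(u\hat y/2).
$$

Both $\cosh(u\hat y/2)$ and $u\sinh(u\hat y/2)$ are even in $u$. So the claim holds with

$$
J=\Lambda_r(b^{\setminus t})\cosh(D_r\hat y/2)\ge\Lambda_r(b^{\setminus t}).
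$$

Define $J'$ likewise. Then $\operatorname{Cov}(R,R'\mid\mathcal G)=JJ'\operatorname{Cov}(D_r,D_t\mid\mathcal G)$.

By (A.1), the law of $(D_r,D_t)$ given $\mathcal G$ is proportional to

$$
\exp\{(\vartheta u_1u_2+a_1u_1+a_2u_2)/2\}\,\nu_r(du_1)\nu_t(du_2), \tag{A.6}
$$

where $a_1=(\theta_r^{\setminus t})^\top D$ and $a_2=(\theta_t^{\setminus r})^\top D$. Take two independent draws $(u_1,u_2)$ and $(u_1',u_2')$ from (A.6), and put $Z=(u_1-u_1')(u_2-u_2')$.

Their joint density is $e^{\vartheta Z/4}$ times a factor invariant under the exchange of $u_1$ and $u_1'$. That exchange reverses the sign of $Z$. Hence

$$
\operatorname{Cov}(D_r,D_t\mid\mathcal G)=\tfrac12\mathbb E(Z\mid\mathcal G)=\tfrac12\mathbb E\{Z\tanh(\vartheta Z/4)\mid\mathcal G\}. \tag{A.7}
$$

If $\vartheta=0$, this vanishes and the lemma follows. Otherwise, the last integrand divided by $\vartheta$ is nonnegative.

**Step 3: Bound the covariance from below.** Define

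$$
\mathcal A=\{\rho\le|D_r|\le K,\ \rho\le|D_t|\le K\},\qquad
\mathcal E=\{|a_1|,|a_2|\le K,\ J,J'\ge1/K\}\in\mathcal G.
$$

For either weight, $\mathbb E|\log\Lambda_r|\le C$. So Lemma A.1 and Markov's inequality give $P(\mathcal A\cap\mathcal E)\ge c_0/2$ for a large constant $K$.

Put $\pi=P(\mathcal A\mid\mathcal G)$. The part of $\mathcal A$ in one of the four quadrants has conditional mass at least $\pi/4$. On $\mathcal E$, (A.6) shows that its reflection through the origin has mass at least $e^{-2K^2}\pi/4$. Therefore, on $\mathcal E$,

$$
P(|Z|\ge4\rho^2\mid\mathcal G)\ge e^{-2K^2}\pi^2/16.
$$

Jensen's inequality gives $\mathbb E(\mathbf 1_{\mathcal E}\pi^2)\ge c_0^2/4$. Since $|\vartheta|\le\lambda$, we also have $\tanh(|\vartheta|\rho^2)\ge c|\vartheta|$. Substitution in (A.7) shows that $I=\vartheta^{-1}\mathbb E\operatorname{Cov}(R,R'\mid\mathcal G)$ is at least a constant $c_3$. □

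The next lemma is a clipped, stochastic form of the second-order regret bound of [5]. We write $\mathbb E_{i-1}$ for expectation given the past.

**Lemma A.4.** *Let $g_1,\dots,g_N\in\mathbb R^d$ be adapted, with $\bar g_i=\mathbb E_{i-1}g_i$ and $\mathbb E_{i-1}g_{ij}^2\le U_i$ for predictable $U_i$. Let $w_1$ be uniform, and let $w_{i+1,j}\propto w_{ij}(1+[\gamma g_{ij}])$. With probability at least $1-\delta'$,*

$$
\max_j\sum_i(\bar g_{ij}-w_i^\top\bar g_i)\le3\gamma\sum_iU_i+\frac3\gamma\log\frac{d+1}{\delta'}.
$$

*Proof.* Put $y_{ij}=[\gamma g_{ij}]$. We have $|[x]-x|\le x^2/2$ for all $x$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Hence

$$
\mathbb E_{i-1}(1+w_i^\top y_i)\le e^{\gamma w_i^\top\bar g_i+\gamma^2U_i/2},\qquad
\mathbb E_{i-1}(1+y_{ij})^{-1}\le e^{-\gamma\bar g_{ij}+5\gamma^2U_i/2}.
$$

Divide each variable by its bound and multiply over $i$. This gives $d+1$ nonnegative supermartingales starting at one. With probability at least $1-\delta'$, all their terminal values are at most $(d+1)/\delta'$.

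The update rule gives $\prod_i(1+w_i^\top y_i)=d^{-1}\sum_j\prod_i(1+y_{ij})$. So, on that event and for every $j$,

$$
\frac1d\le\prod_i\frac{1+w_i^\top y_i}{1+y_{ij}}\le\Big(\frac{d+1}{\delta'}\Big)^2\exp\Big\{\gamma\sum_i(w_i^\top\bar g_i-\bar g_{ij})+3\gamma^2\sum_iU_i\Big\}.
$$

Taking logarithms completes the proof. □

**Lemma A.5.** *In the setting of Theorem 5.1, every function $f$ in (5) satisfies*

$$
|\mathbb E\hat f-\mathbb Ef|\le C\eta,\qquad\operatorname{Var}(\hat f)\le C\eta. \tag{A.8}
$$

*Proof.* **Step 1: Bound the factors in (8).** The covariance matrix of $\varphi$ has largest eigenvalue $3/2$. Hence

$$
|\Psi(\omega)|\le C(1+|\omega|^2)e^{-|\omega|^2/3}.
$$

Put $\chi=\sqrt{\alpha/32}$. By (10), $\sigma_0/s\le\chi$ and $s\sigma\lambda=\chi$. Since $\omega$ has at most four coordinates, $\xi=\xi(\omega)$ satisfies

$$
\xi_{\rm C}^\top\Sigma\xi_{\rm C}\le\Big(\sum_{j\in V^{\rm C}}\Sigma_{jj}^{1/2}|\xi_j|\Big)^2\le\chi^2\|\omega\|_1^2\le\frac\alpha8|\omega|^2,\qquad\|\xi\|_1\le C|\omega|.
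$$

The continuous factor of $F(\xi)$ is $\exp\{i\xi_{\rm C}^\top(X^{*\rm C}-\tilde X^{*\rm C})+\xi_{\rm C}^\top\Sigma\xi_{\rm C}\}$. The derivative of its exponent in a direction $a$ is

$$
ia_{\rm C}^\top(X^{*\rm C}-\tilde X^{*\rm C})+2a_{\rm C}^\top\Sigma\xi_{\rm C}.
$$

All directions in (8) satisfy $\|a\|_1\le C$, so the second derivatives of the exponent are bounded. By (C5) and Cauchy's estimate, the discrete factor and its first two derivatives in these directions are at most $Ce^{2\Gamma\|\xi\|_1}$ in modulus.

The case $l=2$ arises only if $V^{\rm G}\ne\emptyset$, so (C2) supplies moments of order $2l$. Consequently,

$$
\|(\partial_{a_1}\cdots\partial_{a_l}F)(\xi(\omega))\|_2\le C\exp(\alpha|\omega|^2/8+C|\omega|).
$$

**Step 2: Bound the bias and variance.** Put $T^2=4\log(1/\eta)$. By (6), (7) and Fubini's theorem, the bias of (8) is at most

$$
C\int_{|\omega|>T}|\Psi(\omega)|\,d\omega\le Ce^{-T^2/4}=C\eta.
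$$

Since $1/q(\omega)\le Ce^{|\omega|^2/8}$, the second moment of (8) is at most

$$
C\int_{|\omega|\le T}(1+|\omega|^2)^2\exp\Big\{\frac{\alpha-2}4|\omega|^2-\frac{|\omega|^2}{24}+C|\omega|\Big\}d\omega\le C\eta^{2-\alpha}.
$$

For $l=2$, the bias is zero and the second moment is bounded. Averaging over $m\ge\eta^{1-\alpha}$ independent pairs proves (A.8). □

**Lemma A.6.** *The bounds (A.8) also hold in the setting of Theorem 5.2, where $m=\lceil1/\eta\rceil$.*

*Proof.* We have $\mathbb E\hat f=\mathbb Ef_k$. By Taylor's theorem and (9), the bias is at most $4B^2e^{4\lambda B^2}\eta$. It remains to bound the variance.

**Step 1: Correct products of linear forms.** Boundedness of $X$, (C4) and (C5) give

$$
\|\Phi(z;X^*)\|_2\le\Gamma\exp\{(B+\Gamma)\|z\|_1+\tfrac32\sigma^2\|z\|_1^2\}.
$$

Let $G(x)=\prod_{i=1}^d(a_i^\top x)$ with $\|a_i\|_1\le1$. Then $\mathcal TG$ is the derivative $\partial_{z_1}\cdots\partial_{z_d}$ of $\Phi(\sum_iz_ia_i;X^*)$ at zero. Apply Cauchy's formula on the circles $|z_i|=d^{-1/2}$, where $\|\sum_iz_ia_i\|_1\le\sqrt d$. Minkowski's inequality gives

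$$
\|\mathcal TG\|_2\le d^{d/2}\,\Gamma e^{Cd}\le C^{d+1}\sqrt{d!}. \tag{A.9}
$$

The final bound also holds for $d=0$.

**Step 2: Bound the kernel and its projection.** The term $D_rD_jY^l/l!$ is a sum of at most $4^{l+1}$ terms of the form $\pm(\lambda^l/l!)\,G(X)\tilde G(\tilde X)$. Here $G$ and $\tilde G$ are products of at most $l+2$ linear forms as in Step 1. By independence and (A.9),

$$
\|\mathcal K\|_2\le\sum_{l\le k}C^{l+1}\frac{(l+2)!}{l!}\le C_3^{k+1}.
$$

Now condition on $X^*$. The second factor of each term is replaced by $\mathbb E\tilde G(\tilde X)$, whose modulus is at most $(1+B)^{l+2}$. Thus

$$
\|\mathbb E(\mathcal K\mid X^*)\|_2\le\sum_{l\ge0}C^{l+1}\frac{\sqrt{(l+2)!}}{l!}.
$$

This series converges at every noise level, and its sum does not depend on $k$.

**Step 3: Bound the variance.** Hoeffding's variance formula for a U-statistic of order two gives

$$
\operatorname{Var}(\hat f)\le\frac2m\|\mathbb E(\mathcal K\mid X^*)\|_2^2+\frac1{m^2}\|\mathcal K\|_2^2\le C\eta+C_3^{2k+2}\eta^2.
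$$

Minimality in (9) gives $\eta<(4\lambda B^2)^k/k!$, which is also true when $k=0$. Therefore $C_3^{2k}\eta\le\exp(4\lambda B^2C_3^2)$, and the variance is at most $C\eta$. □

## Appendix B: Proofs of Theorems 5.1 and 5.2

The vectors $b_{ir}$ are determined before batch $i$ is used. So (A.8) holds conditionally on the past, by Lemma A.5 or Lemma A.6. Write $Q_{ir}=Q_r(b_{ir})\ge0$.

**Step 1: Control the average of $Q_{ir}$.** Fix $r$. Let $\bar g_{ir}$ be the vector with coordinates $\mathbb E_{i-1}\hat g_{irj}$ for $j\ne r$, and zero in position $r$. By Lemma A.2,

$$
|\mathbb Eg_{rj}(b)|=|\mathbb E\{m_r(b)D_j\}|\le CQ_r(b)^{1/2}.
$$

Together with (A.8) and the definition of $Q_r$, this yields

$$
\mathbb E_{i-1}\hat g_{irj}^2\le C(\eta+Q_{ir}),\qquad Q_{ir}\le(\beta_r-b_{ir})^\top\bar g_{ir}+C\eta.
$$

Apply Lemma A.4 to the $2(p-1)$ variables $u\hat g_{irj}$, with $\delta'=\delta/(2p)$. Their weighted conditional mean is $b_{ir}^\top\bar g_{ir}/\lambda_r$. Since $\|\beta_r\|_1\le\lambda_r$, the largest of their cumulative conditional means is at least $\sum_i\beta_r^\top\bar g_{ir}/\lambda_r$. Hence, with probability at least $1-\delta/2$ and for all $r$,

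$$
\sum_iQ_{ir}\le CN\eta+C\gamma\sum_i(\eta+Q_{ir})+CL/\gamma.
$$

The constant here does not depend on $\gamma$. Choose $\gamma=c_2$ so that $C\gamma\le1/2$. Since $L\le N\eta$, we obtain

$$
N^{-1}\sum_iQ_{ir}\le C_4\eta\qquad\text{for all }r. \tag{B.1}
$$

**Step 2: Control the group averages.** Fix $r<t$, and consider the average of $\hat h_{irt}-\mathbb E_{i-1}\hat h_{irt}$ over one group. Given the preceding groups, its second moment is at most $C\eta/M\le C\eta^2$.

Call the group *bad* if this average exceeds $C_5\eta$ in modulus. For large $C_5$, the conditional probability of being bad is at most $1/8$. By the Azuma–Hoeffding inequality, at least $L/4$ groups are bad with probability at most $e^{-L/32}\le(\delta/p)^2$.

Thus, with probability at least $1-\delta$, (B.1) holds and every pair has fewer than $L/4$ bad groups. We work on this event from now on.

**Step 3: Examine the first threshold.** By Lemma A.2, Jensen's inequality and (B.1),

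$$
|\bar b_{rt}-\beta_{rt}|\le C_1\sqrt\eta=\tau_1
$$

for a suitable $C_1$. If $|\bar b_{rt}|>\tau_1$, then (A.3) shows that $\theta_{rt}$ is nonzero and has the sign of $\bar b_{rt}$. Otherwise $|\beta_{rt}|\le2\tau_1$, and so $\theta_{rt}^2\le C\eta$.

**Step 4: Examine the second threshold.** Consider a pair with $|\bar b_{rt}|\le\tau_1$. By (B.1), the average of $Q_{ir}+Q_{it}$ exceeds $16C_4\eta$ in at most $L/8$ groups. More than half of the groups are therefore neither of this kind nor bad.

By Lemma A.3 and (A.8), the average of $\hat h_{irt}$ in each such group is within $C_2\eta=\tau_2$ of $\theta_{rt}I$ for some $I\ge c_3$. Here $C_2$ is a suitable constant. An interval containing more than half of the group averages contains their median. Consequently,

$$
|T_{rt}|\le\tau_2\quad\text{if }\theta_{rt}=0,\qquad
\operatorname{sign}(\theta_{rt})\,T_{rt}\ge c_3|\theta_{rt}|-\tau_2\quad\text{if }\theta_{rt}\ne0.
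$$

So no false edge and no wrong sign is reported. Moreover, the pair is selected whenever $c_3|\theta_{rt}|>2\tau_2$.

Take $c_1=\min\{1/2,\ c_3/(3C_2)\}$. Then every edge with $|\theta_{rt}|\ge\kappa$ is selected. The sample size is $2mML\le C\kappa^{-\alpha}\log(p/\delta)$. This proves Theorem 5.1 and the first assertion of Theorem 5.2.

**Step 5: Track the constants for discrete models.** Suppose that $V^{\rm C}=\emptyset$ in Theorem 5.2. We may assume $\lambda\ge1$. Let $C'$ denote constants that depend only on $(B,\rho,\Gamma)$.

In Lemma A.1, we have $P_{y'}\ge e^{-4\lambda B^2}P_y$ for all attainable $y$ and $y'$. So we may take $c_0=\rho^2e^{-8\lambda B^2}$.

In Lemmas A.2 and A.3, the quantities $\log\Lambda_r$, $D_rb^\top D$, $D_r\theta_r^\top D$, $a_1u_1$ and $a_2u_2$ are at most $4\lambda B^2$ in modulus. The truncations at level $K$ can therefore be omitted. The weights, the slopes $J,J'$ and the reflection density ratios all lie between $e^{-C'\lambda}$ and $e^{C'\lambda}$. So does $A_r$ when $|D_r|\ge\rho$. The Lipschitz constant in Lemma A.3 is at most $e^{C'\lambda}$, and $\tanh(|\vartheta|\rho^2)\ge|\vartheta|\tanh(\rho^2)/\lambda$.

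In Lemma A.6, Cauchy's formula on unit circles gives $|\mathcal TG|\le\Gamma e^{\Gamma d}$. Hence

$$
|\mathcal K|\le C'\sum_{l\ge0}(C'\lambda)^l/l!=C'e^{C'\lambda},
$$

and (A.8) holds with a constant of the form $e^{C'\lambda}$.

Steps 1–4 combine these constants through a fixed number of sums, products, quotients and square roots. The sample size is therefore at most $e^{C'\lambda}\kappa^{-2}\log(p/\delta)$. □

## Appendix C: Proof of Theorem 5.3

Let $P_0=\prod_r\mu_r$, and let $P_{rt}$ be the model whose only edge is $(r,t)$. Put $A(x)=\log\mathbb E_0e^{xX_rX_t}$. Jensen's inequality gives $A(\kappa)\ge0$.

Each of the three base laws satisfies $\mathbb E_0e^{xX_r}\le e^{x^2/2}$ and $\mathbb E_0e^{2\kappa^2X_r^2}\le(1-4\kappa^2)^{-1/2}$. Therefore

$$
\mathrm{KL}(P_{rt}\,\|\,P_0)\le\log\mathbb E_0\Big(\frac{dP_{rt}}{dP_0}\Big)^2=A(2\kappa)-2A(\kappa)\le-\tfrac12\log(1-4\kappa^2)\le3\kappa^2.
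$$

Mismeasurement cannot increase this divergence. So the mutual information between a uniformly chosen edge and $n$ noisy observations is at most $3n\kappa^2$. If the error probability is at most $1/2$, Fano's inequality gives

$$
3n\kappa^2+\log2\ge\tfrac12\log\binom p2,
$$

which is the stated bound. □

## References

[1] Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *Proceedings of STOC*, 771–782.

[2] Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 393–421.

[3] Byrd, M., Nghiem, L., and McGee, M. (2019). Bayesian regularization of Gaussian graphical models with measurement error. arXiv:1907.02241.

[4] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83, 1184–1186.

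[5] Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 321–352.

[6] Chen, L.-P. and Yi, G. Y. (2022). De-noising analysis of noisy data under mixed graphical models. *Electronic Journal of Statistics*, 16, 3861–3909.

[7] Chen, S., Witten, D. M., and Shojaie, A. (2015). Selection and estimation for mixed graphical models. *Biometrika*, 102, 47–64.

[8] Goel, S., Kane, D. M., and Klivans, A. R. (2019). Learning Ising models with independent failures. *Proceedings of COLT*. arXiv:1902.04728.

[9] Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y., and Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.

[10] Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proceedings of FOCS*, 343–354.

[11] Lee, J. and Hastie, T. J. (2015). Learning the structure of mixed graphical models. *Journal of Computational and Graphical Statistics*, 24, 230–253.

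[12] Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B*, 62, 773–786.

[13] Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40, 1637–1664.

[14] Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Annals of Statistics*, 41, 3022–3049.

[15] Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 77, 127–137.

[16] Santhanam, N. P. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58, 4117–4134.

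[17] Shah, A., Shah, D., and Wornell, G. W. (2021). On learning continuous pairwise Markov random fields. *Proceedings of AISTATS*. arXiv:2010.15031.

[18] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

[19] Smedira, D., Jayakumar, A., Misra, S., Vuffray, M., and Lokhov, A. Y. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

[20] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18, 4335–4358.

[21] Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97, 171–180.

[22] Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems*, 2595–2603.

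[23] Yang, E., Ravikumar, P., Allen, G. I., and Liu, Z. (2015). Graphical models via univariate exponential family distributions. *Journal of Machine Learning Research*, 16, 3813–3847.

[24] Yang, Z., Ning, Y., and Liu, H. (2018). On semiparametric exponential family graphical models. *Journal of Machine Learning Research*, 19. arXiv:1412.8697.

[25] Zhang, H., Abdi, A., and Fekri, F. (2022). Structure learning in graphical models from indirect observations. arXiv:2205.03454.
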